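# Counting Local Minima in Bayesian Basis Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse Bayesian learning (SBL) is used to minimize the $\ell_0$-norm over an overcomplete $N\times M$ dictionary because only some of the up to $\binom MN$ basic feasible solutions are local minima of its cost. Wipf and Rao gave a condition that these minima must satisfy, but left the size of the reduction unquantified. We study the largest number $K(N,M)$ of local minima over all signals and all dictionaries in general position. We prove that $\frac1M\binom{M}{N-1}\le K(N,M)\le\frac{N-1}{N+1}\binom MN$, with equality on the left for $N=2$ and on the right for $M=N+1$. An overcomplete cosine dictionary attains the upper bound asymptotically when $M-N=o(N^{2/3})$. We also find the order of growth in $M$ for every fixed $N$ except $4$, $6$ and $7$: it is $1$ for $N=2$, $M^2$ for $N=3$, and $M^N$ otherwise. With one extra column, all of the lower bounds hold for signals that have a two-term representation.

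## 1 Introduction

Many signal models assume that the data can be built from a few members of a large collection of basis vectors. Recovering those members amounts to solving

$$\min_{w}\|w\|_0,\qquad \text{s.t. } t=\Phi w, \tag{1}$$

where $t\neq0$ is the signal and $\Phi=[\phi_1,\dots,\phi_M]\in\mathbb R^{N\times M}$ is the dictionary, with $M>N\ge2$. We assume the unique representation property (URP): any $N$ columns are linearly independent. A solution of $t=\Phi w$ with at most $N$ nonzero entries is a *basic feasible solution* (BFS). It is *degenerate* if it has fewer than $N$. There can be $\binom MN$ such solutions, and each is a local minimum of (1).

SBL [1, 2] replaces (1) with a marginal likelihood. Wipf and Rao [3] showed that its noiseless limit retains the global minimum of (1). Their Theorem 2 gives a quadratic inequality that a non-degenerate BFS must satisfy in order to be a local minimum of SBL. They observed in simulations that the inequality usually fails, and noted that only one minimum remains when $t$ is parallel to a column. They left open how many minima remain in general.

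Later work showed that suboptimal minima disappear when the nonzero weights have sufficiently different magnitudes [4, 5]. For Gaussian dictionaries, Xiao and Slock [6] characterize regular branches of stationary points in the large-system limit, without counting them. For arbitrary dictionaries and signals, the best upper bound we know of is the one recorded by He and Joseph [7, eq. (34)], following [2]. It counts basic feasible solutions, so it equals $\binom MN$ for a generic signal and does not separate SBL from (1).

We have two aims. The first is to turn the condition of [3] into a reduction that holds for every dictionary and signal. At most a fraction $(N-1)/(N+1)$ of the $\binom MN$ candidates survives, and at most $2M^2$ survive when $N=3$. The second is to determine how far such guarantees can go. The constant $(N-1)/(N+1)$ is optimal for every $N$, and the order $M^2$ is optimal for $N=3$. For $N=5$ and every $N\ge8$, the order $M^N$ cannot be reduced at all.

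## 2 Sparse Bayesian Learning

SBL gives the weights independent Gaussian priors with variances $\gamma_i\ge0$ and chooses these variances by maximizing the marginal likelihood of $t$. With noise variance $\sigma^2$, the cost is $\log\det\Sigma+t^T\Sigma^{-1}t$, where $\Sigma=\sigma^2I+\Phi\,\mathrm{diag}(\gamma)\Phi^T$. As in [3], we study the noiseless cost

$$\mathcal L(\gamma)=\log\det\Sigma+t^T\Sigma^{-1}t,\qquad \Sigma=\Phi\,\mathrm{diag}(\gamma)\Phi^T, \tag{2}$$

on the set of $\gamma\ge0$ for which $\Sigma$ is nonsingular.

If $w$ is a degenerate BFS, then $\mathcal L\to-\infty$ along $\gamma_i=w_i^2+\varepsilon$ as $\varepsilon\downarrow0$. Following [3, 7], we count each degenerate BFS as one local minimum. Let $\mathcal N(\Phi,t)$ be the number of degenerate BFS plus the number of local minimizers of (2), and define

$$K(N,M)=\max\{\mathcal N(\Phi,t):\ \Phi\in\mathbb R^{N\times M}\text{ has the URP},\ t\ne0\}.$$

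Lemma 1 will show that $K(N,M)$ is the same whether or not degenerate solutions are counted.

## 3 Local Minima via Stable Bases

Counting requires an exact test for a local minimum. A *basis* $B$ is a set of $N$ linearly independent columns. It is non-degenerate if $w=\Phi_B^{-1}t$ has no zero entry. For such a basis and a vector $x$, put

$$u_i(B,x)=\frac{(\Phi_B^{-1}x)_i}{w_i},\qquad Q(u)=\sum_{i\ne j}u_iu_j=\Big(\sum_iu_i\Big)^2-\|u\|_2^2 .$$

We call $B$ *stable* if it is non-degenerate and $Q(u(B,x))<0$ for every column $x$ outside $B$. This is the condition of [3, Theorem 2]. Stability is unaffected by rescaling columns, and it survives small perturbations of $(\Phi,t)$. We also write $V(B)=|\det\Phi_B|\prod_i|w_i|$.

We claim no novelty for part (a) of the next theorem. Necessity is the theorem of [3], and to our recollection the converse appears in Wipf's thesis [8]. We include a proof because the case $Q=0$ needs a second-order argument. The device of holding $\Sigma^{-1}t$ fixed comes from [2].

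**Theorem 1.**

(a) The local minimizers of (2) are exactly the vectors $\gamma$ that equal $w_i^2$ on a stable basis and vanish elsewhere. Each is strict.

(b) Suppose $B$ is non-degenerate and $Q(u)\ge0$ for $u=u(B,x)$, where $x$ is a column outside $B$. Choose the sign of $x$ so that $\sum_lu_l>0$, and let $u_i$ be a largest entry of $u$. Then exchanging column $i$ for $x$ strictly decreases $V$.

*Proof*: (a) Let $b=\Sigma^{-1}t$. The partial derivatives of $\mathcal L$ are

$$g_i=\phi_i^T(\Sigma^{-1}-bb^T)\phi_i. \tag{3}$$

At a local minimizer, $g\ge0$ and $Z=\{i:g_i=0\}$ contains the support of $\gamma$. Also $\phi_i^Tb\ne0$ for $i\in Z$. Choose a basis $B$ inside the support, and suppose there is an index $j\in Z\setminus B$.

There is then a vector $\eta$ supported on $B\cup\{j\}$, with $\eta_j=1$, such that $\Delta=\sum_i\eta_i\phi_i\phi_i^T$ satisfies $\Delta b=0$. The matrix $\Phi_B^{-1}\Delta\Phi_B^{-T}$ is $vv^T$ plus a diagonal matrix, where $v=\Phi_B^{-1}\phi_j$ has no zero entry by the URP. Hence $\Delta\ne0$.

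The point $\gamma+s\eta$ is feasible for small $s\ge0$. Since $(\Sigma+s\Delta)b=t$, the second term of (2) is constant along this path. The first term is strictly concave in $s$, with derivative $\sum_i\eta_ig_i=0$ at $s=0$. The cost therefore decreases, a contradiction. Thus $Z=B$, and $B$ is the support.

For $i\in B$, the equation $g_i=1/\gamma_i-w_i^2/\gamma_i^2=0$ gives $\gamma_i=w_i^2$. For $j\notin B$, substitution into (3) gives $g_j=-Q(u(B,\phi_j))$. This is positive because $j\notin Z$, so $B$ is stable.

Conversely, let $B$ be stable. Near the associated $\gamma$ we have $g_j>0$ for all $j\notin B$, so setting any positive coordinates outside $B$ to zero strictly lowers the cost. On the remaining coordinates the cost is a constant plus $\sum_{i\in B}(\log\gamma_i+w_i^2/\gamma_i)$. Its unique minimizer is $\gamma_i=w_i^2$.

(b) Rescale $x$ so that $u_i=1$. Then $t=x+\sum_{l\ne i}(1-u_l)w_l\phi_l$, and the exchange multiplies $|\det\Phi_B|$ by $|w_i|$. It therefore multiplies $V$ by

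$$\prod_{l\ne i}(1-u_l)\le\exp\Big(-\sum_{l\ne i}u_l\Big).$$

This is less than one because $\sum_lu_l\ge\|u\|_2>1$. ∎

Part (b) lets us convert every degenerate solution into a stable basis.

**Lemma 1.** If $t'$ is sufficiently close to $t$ and does not lie in the span of any $N-1$ columns, then $(\Phi,t')$ has at least $\mathcal N(\Phi,t)$ stable bases.

*Proof*: Bases that are stable for $t$ remain stable for $t'$. Now take a degenerate BFS for $t$, with support $T$. Among the bases containing $T$, let $B$ minimize $V$, computed for $t'$.

For any basis containing $T$, as $t'\to t$ the weights on $T$ have nonzero limits and the other weights tend to zero. For a column $x$ outside the basis, no entry of $\Phi_B^{-1}x$ vanishes. Hence $u=u(B,x)$ stays bounded on $T$ while $\|u\|_2\to\infty$, uniformly over the finitely many choices of $B$ and $x$.

Suppose $Q(u)\ge0$. With the sign chosen as in Theorem 1(b), the largest entry of $u$ is at least $\|u\|_2/N$, so its index lies outside $T$. The exchange then gives a basis containing $T$ with smaller $V$, which is impossible. Thus $B$ is stable for $t'$.

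Solving for $t$ on $B$ returns the degenerate BFS we started from. The bases so obtained are therefore distinct from one another and from those already stable for $t$. ∎

It follows that $K(N,M)$ is the largest possible number of stable bases, and that it is attained with every basis non-degenerate. Because URP dictionaries are dense, the number of stable bases of *any* $N\times M$ dictionary is a lower bound for $K(N,M)$.

## 4 Analysis of the Number of Local Minima

### 4.1 An Electrostatic Interpretation

A single test $Q<0$ involves only $N+1$ columns, say those indexed by $S$. By the URP we may rescale them so that $\sum_{i\in S}\phi_i=0$. Write $t=\sum_{i\in S}p_i\phi_i$. The basis $S\setminus\{j\}$ has weights $p_i-p_j$, and when these are nonzero,

$$u_i(S\setminus\{j\},\phi_j)=\frac1{p_j-p_i}. \tag{4}$$

Regard the $p_i$ as unit charges on a line, repelling with force inversely proportional to distance. The basis omitting $j$ passes the test exactly when the net force on $p_j$ is smaller in magnitude than the Euclidean norm of the individual forces. An outermost charge always fails, since all forces on it point the same way. A charge in equilibrium always passes.

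### 4.2 Bounds for All Dictionary Sizes

The two observations above give an upper bound and a case of equality. For the lower bound we construct a signal with many degenerate representations. The underlying configuration is a cyclic group on a trigonometric curve, known in discrete geometry for spanning many hyperplanes that contain an extra point; see Lin and Swanepoel [9].

**Theorem 2.** For all $M>N\ge2$,

$$\frac1M\binom{M}{N-1}\ \le\ K(N,M)\ \le\ \frac{N-1}{N+1}\binom MN. \tag{5}$$

Moreover, $K(2,M)=1$ and $K(N,N+1)=N-1$, so each bound is attained.

*Proof*: **Upper bound.** By Lemma 1 we may assume that all bases are non-degenerate. In each set $S$ of $N+1$ columns the $p_i$ are then distinct. The two bases omitting an outermost charge are unstable, so $S$ contains at most $N-1$ stable bases. Each basis lies in $M-N$ such sets. Therefore

$$(M-N)K(N,M)\le(N-1)\binom M{N+1},$$

which is the upper bound.

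**Lower bound.** Put $n=N-1$ and $\theta_j=2\pi j/M$ for $0\le j<M$. Choose a residue $\rho$ such that at least $\frac1M\binom Mn$ of the $n$-subsets $R\subset\{0,\dots,M-1\}$ satisfy $\sum_{j\in R}j\equiv\rho\pmod M$. Call these subsets *special*.

Let $\mathcal T$ be the space of real-valued combinations of $e^{\mathrm i\nu\theta}$, where $\nu$ runs from $-(n-2)/2$ to $(n-2)/2$ in unit steps. It has dimension $n-1$, and it is $\{0\}$ when $n=1$. A nonzero member has at most $n-2$ zeros in $[0,2\pi)$. Let $\Psi$ be the $n\times M$ matrix whose rows are the samples at the $\theta_j$ of a basis of $\mathcal T$ and of

$$f(\theta)=\cos\big(n(\theta-\pi)/2-\pi\rho/M\big).$$

By the bound on zeros, any $n-1$ columns of $\Psi$ are independent.

We claim that the square matrix $\Psi_R$ is singular exactly when $R$ is special. Every member of $\mathcal T+\mathbb Rf$ is $e^{-\mathrm in\theta/2}$ times a polynomial of degree at most $n$ in $e^{\mathrm i\theta}$. If it vanishes at $\theta_j$ for all $j\in R$, it is a multiple of

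$$f_R(\theta)=\prod_{j\in R}\sin\frac{\theta-\theta_j}2\ \in\ 2^{1-n}\cos\Big(\frac{n(\theta-\pi)}2-\frac\pi M\sum_{j\in R}j\Big)+\mathcal T .$$

This function lies in $\mathcal T+\mathbb Rf$ exactly when $R$ is special, proving the claim.

Two special sets cannot differ by the exchange of a single index. Hence every $N$ columns of $\Psi$ have rank $n$, and appending a generic last row gives a URP dictionary $\Phi$. Take $t=e_N$, the last coordinate vector. For special $R$, a nonzero null vector $z$ of $\Psi_R$ has no zero entry, and $\Phi_Rz$ is a nonzero multiple of $t$. So every special set is the support of a degenerate BFS, which gives the lower bound.

**Equality.** Let $N=2$, with all bases non-degenerate. The test $u_1u_2<0$ says that $x$ lies outside the double cone that is bounded by the two basis lines and contains $t$. Only the two column directions adjacent to $t$ form a stable basis, so $K(2,M)=1$.

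For $M=N+1$, take $\Phi=[I,-\mathbf 1]$ and $t=\Phi p$, where $p_1<\dots<p_{N+1}$ maximize $\prod_{i<j}(p_j-p_i)$ in $[0,1]$. These are the classical Fekete points. The $N-1$ interior points satisfy $\sum_{i\ne j}1/(p_j-p_i)=0$, so by (4) each gives a stable basis. ∎

No smaller constant depending only on $N$ can replace $(N-1)/(N+1)$. The lower bound equals $\frac{N}{M(M-N+1)}\binom MN$, so for bounded $M/N$ the two sides of (5) differ by a factor $O(N)$.

### 4.3 Mildly Overcomplete Dictionaries

The upper bound remains asymptotically correct far beyond $M=N+1$, and a standard dictionary attains it.

**Theorem 3.** Let $\Phi$ be the overcomplete cosine dictionary

$$\phi_j=(1,\cos\theta_j,\dots,\cos(N-1)\theta_j)^T,\qquad\theta_j=\frac{(2j-1)\pi}{2M},\qquad 1\le j\le M,$$

and let $t=e_N$. If $M\to\infty$ and $(M-N)^3/M^2\to\tau\in[0,\infty)$, then

$$\mathcal N(\Phi,t)\Big/\binom MN\ \longrightarrow\ e^{-\tau}.$$

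In particular, $K(N,M)=(1-o(1))\binom MN$ whenever $M-N=o(N^{2/3})$.

*Proof*: Put $x_j=\cos\theta_j$. These are the roots of the Chebyshev polynomial $T_M$. On polynomials of degree less than $N$, written in the Chebyshev basis, $\phi_j$ acts as evaluation at $x_j$. The vector $t$ acts as a nonzero multiple of the coefficient of $x^{N-1}$. In particular, the URP holds.

For a basis $B$, let $P(x)=\prod_{i\in B}(x-x_i)$. For $j\notin B$, Lagrange interpolation gives

$$w_i\propto\frac1{P'(x_i)},\qquad(\Phi_B^{-1}\phi_j)_i=\frac{P(x_j)}{(x_j-x_i)P'(x_i)}.$$

Thus every basis is non-degenerate, and $u(B,\phi_j)$ is a nonzero multiple of $(\kappa_i)_{i\in B}$, where

$$\kappa_i=\frac{\pi\sin\theta_j}{M(x_j-x_i)}=c(i-j)-c(i+j-1),\qquad c(k)=\frac\pi{2M}\cot\frac{\pi k}{2M}.$$

Call the $d=M-N$ indices outside $B$ *holes*, and put $\ell=\lceil M^{1/10}\rceil$. Say that $B$ is *regular* if the first $\ell$ and last $\ell$ indices contain no hole, and no $2\ell+1$ consecutive indices contain four holes. Since $d=O(M^{2/3})$, a union bound shows that the fraction of irregular bases is at most

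$$2\ell d/M+M(2\ell)^3(d/M)^4=O(M^{-1/30}).$$

Fix a regular $B$ and a hole $j$. The estimates below are uniform in both. We have $|c(k)|\le1/\mathrm{dist}(k,2M\mathbb Z)$, and $c(k)=1/k+O(1/M)$ for $0<|k|\le M$. Also $\mathrm{dist}(i+j-1,2M\mathbb Z)\ge\max(|i-j|,\ell)$. Therefore

$$|\kappa_i|\le\frac2{|i-j|},\qquad\kappa_i=\frac1{i-j}+O(1/\ell).$$

By dominated convergence, the sum over all indices satisfies $\sum_{i\ne j}\kappa_i^2=\pi^2/3+o(1)$. Chebyshev's differential equation gives

$$\sum_{i\ne j}\frac1{x_j-x_i}=\frac{T_M''(x_j)}{2T_M'(x_j)}=\frac{x_j}{2(1-x_j^2)},$$

so $\sum_{i\ne j}\kappa_i=c(2j-1)=o(1)$.

We now remove the other holes from these sums. Any $\ell$ consecutive indices contain at most three holes, so the holes farther than $\ell$ from $j$ contribute $O(\ell^{-1}\log M)$ to $\sum|\kappa_i|$. At most two other holes lie within $\ell$ of $j$. Let $a,b$ be their values of $1/(i-j)$, with the value zero for an absent hole. Then

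$$Q\big((\kappa_i)_{i\in B}\big)=2(a^2+ab+b^2)-\pi^2/3+o(1).$$

If the offsets $i-j$ are $\{1,2\}$ or $\{-1,-2\}$, the first term is $7/2$. In every other case it is at most $26/9$. Indeed, it is at most $3/2$ when $|a|,|b|\le1/2$, and otherwise symmetry lets us take $a=1$ and $-1\le b\le1/3$. Since $26/9<\pi^2/3<7/2$, for large $M$ a regular basis is stable exactly when it has no three consecutive holes.

The $N$ basis indices divide the holes into $N+1$ possibly empty runs. By inclusion–exclusion, the fraction of bases with no run longer than two is

$$\sum_{0\le k\le d/3}(-1)^k\binom{N+1}k\prod_{l=0}^{3k-1}\frac{d-l}{M-l}.$$

The absolute value of the $k$-th term is at most $(d^3/M^2)^k/k!$ and tends to $\tau^k/k!$. The sum therefore tends to $e^{-\tau}$. ∎

### 4.4 Highly Overcomplete Dictionaries

Now fix $N$ and let $M$ grow. Each basis faces more and more tests, so one might expect the stable fraction to vanish. This is true for $N\le3$, but it fails for $N=5$ and for all $N\ge8$.

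The construction places the columns in $N$ tight clusters. Let $A=[a_1,\dots,a_N]$ be a real $N\times N$ matrix with zero diagonal and zero column sums, and define

$$W=A^TA+A\circ A^T,$$

where $\circ$ is the entrywise product. Given $\lambda\in\mathbb R^N$, take $t=\mathbf 1$ and

$$\phi_j(s)=e_j+\varepsilon s\,a_j-\frac{\varepsilon^2\lambda_js^2}{2(N-1)}\mathbf 1. \tag{6}$$

The next lemma shows that the off-diagonal entries of $W$ measure how a choice in one cluster affects the tests in another.

**Lemma 2.** Fix $s\in\mathbb R^N$ and $\delta\in\mathbb R$. Let $B=\{\phi_1(s_1),\dots,\phi_N(s_N)\}$ and $x=\phi_j(s_j+\delta)$. For small $\varepsilon$, $B$ is a non-degenerate basis, and

$$Q(u(B,x))=\varepsilon^2\Big[2\delta\big((Ws)_j-\lambda_js_j\big)-\delta^2(W_{jj}+\lambda_j)\Big]+O(\varepsilon^3). \tag{7}$$

*Proof*: Put $E=A\,\mathrm{diag}(s)$ and $h=-\lambda_j(2\delta s_j+\delta^2)/(2(N-1))$. Then

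$$\Phi_B=I+\varepsilon E+O(\varepsilon^2),\qquad x=\phi_j(s_j)+\varepsilon\delta a_j+\varepsilon^2h\mathbf 1.$$

Hence

$$w=\mathbf 1-\varepsilon As+O(\varepsilon^2),\qquad\Phi_B^{-1}x=e_j+\varepsilon\delta a_j+\varepsilon^2(h\mathbf 1-\delta Ea_j)+O(\varepsilon^3).$$

It follows that $u_j=1+O(\varepsilon)$ and, for $i\ne j$,

$$u_i=\varepsilon\delta A_{ij}+\varepsilon^2\big[h-\delta(Ea_j)_i+\delta A_{ij}(As)_i\big]+O(\varepsilon^3).$$

Let $U=\sum_{i\ne j}u_i$. The terms of order $\varepsilon$ sum to zero. Since $\mathbf 1^TE=0$,

$$-\sum_{i\ne j}(Ea_j)_i=(Ea_j)_j=\sum_kA_{jk}A_{kj}s_k.$$

Also $\sum_{i\neq j}A_{ij}(As)_i=(A^TAs)_j$. Thus $U=\varepsilon^2[(N-1)h+\delta(Ws)_j]+O(\varepsilon^3)$. Finally,

$$Q=2u_jU+U^2-\sum_{i\ne j}u_i^2,\qquad \sum_{i\ne j}u_i^2=\varepsilon^2\delta^2W_{jj}+O(\varepsilon^3),$$

which gives (7). ∎

**Theorem 4.**

(a) $9\lfloor(M-3)/6\rfloor^2\le K(3,M)\le2M^2$.

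(b) If $N=5$ or $N\ge8$, then $K(N,M)\ge\lfloor M/N\rfloor^N$. Hence $K(N,M)=\Theta(M^N)$ for each such $N$.

(c) If $N\in\{4,6,7\}$, then $K(N,M)\ge\lfloor(M-1)/(N-1)\rfloor^{N-1}$.

*Proof*: In each construction, cluster $j$ consists of the columns (6) for finitely many integers $s$, and $\varepsilon$ is chosen last. By the remark after Lemma 1, we need not check the URP.

**(a)** For the upper bound, map each column to $\phi_i\phi_i^T/\|\phi_i\|_2^2$. These $M$ distinct points lie on a sphere in the five-dimensional affine space of symmetric $3\times3$ matrices of trace one. They are therefore the vertices of a polytope of dimension at most five.

For a stable basis, (3) shows that the linear functional $X\mapsto\mathrm{tr}[(\Sigma^{-1}-bb^T)X]$ vanishes at its three vertices and is positive at all the others. Distinct stable bases thus give distinct triangular faces. McMullen's upper bound theorem [10] states that a polytope has no more faces of any dimension than the cyclic polytope with the same dimension and number of vertices. In dimensions $3$, $4$ and $5$, the resulting bounds on two-dimensional faces are $2M-4$, $M(M-3)$ and $2(M^2-6M+10)$. Each is at most $2M^2$.

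For the lower bound, take

$$a_1=(0,1,-1)^T,\qquad a_2=(-1,0,1)^T,\qquad a_3=(1,-1,0)^T.$$

Then $W=4I-2\cdot\mathbf 1\mathbf 1^T$. With $\lambda_j=4$, the bracket in (7) is $-4\delta(s_1+s_2+s_3)-6\delta^2$. This is negative for every nonzero integer $\delta$ whenever $|s_1+s_2+s_3|\le1$.

Let $m=\lfloor(M-3)/6\rfloor$, and let each cluster include the parameters $-m,\dots,m$. There are $3m^2+3m+1$ triples in this range with sum $0$, and $3m^2+3m$ with each of the sums $\pm1$. All of them give stable bases.

**(b), (c)** Call $A$ *decoupled* if it has zero diagonal and zero column sums and $W$ is diagonal. For such a matrix, take $\lambda_j=W_{jj}=\|a_j\|_2^2$. The bracket in (7) becomes $-2\delta^2\|a_j\|_2^2$. Give cluster $j$ a single column if $a_j=0$, and divide the remaining columns as evenly as possible among the other clusters. Every choice of one column from each cluster is then stable.

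It remains to find decoupled matrices with no zero column for (b), and with exactly one for (c). We use three constructions.

*Paley matrices* [11]. For $q=5$ or $9$, let $A_{xy}=\chi(x-y)$, where $\chi$ is the quadratic character of the field with $q$ elements and $\chi(0)=0$. This matrix is symmetric and satisfies $A\mathbf 1=0$ and $A^2=qI-\mathbf 1\mathbf 1^T$. Since $A\circ A^T=\mathbf 1\mathbf 1^T-I$, we get $W=(q-1)I$.

*Direct sums.* A direct sum of decoupled matrices is decoupled.

*Extension by three.* Let $A$ be decoupled of order $n\ge1$. Let $c_1,c_2$ be the real roots of $c^2+nc-n/2=0$, let $\Pi$ be a $3\times3$ cyclic permutation matrix, and set

$$A'=\begin{pmatrix}A&\mathbf 1_n\mathbf 1_3^T\\0&c_1\Pi+c_2\Pi^2\end{pmatrix}.$$

The new columns are nonzero, and each has sum $n+c_1+c_2=0$. The entry of $W'$ between an old and a new index is the sum of the old column, which is zero. Between two distinct new indices it is $n+2c_1c_2=0$. So $A'$ is decoupled.

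Repeated extension of the orders $5$, $9$ and $10=5+5$ gives every order in (b). For (c), extend the $1\times1$ zero matrix to orders $4$ and $7$, and take its direct sum with the Paley matrix of order $5$ to get order $6$. ∎

### 4.5 Signals with a Sparse Representation

Local minima matter for (1) when they compete with a sparser solution. If $t$ is parallel to a column, there are no competitors [3]. With two terms, all of the preceding lower bounds return. Let $K_2(N,M)$ be the largest number of local minima other than $w_0$, over URP dictionaries and signals $t=\Phi w_0$ with $\|w_0\|_0=2$.

**Theorem 5.** For $N\ge3$ and $M\ge N+2$,

$$K(N,M-1)\le K_2(N,M)\le\binom{M-1}N,$$

and the lower bound is realized by minima with exactly $N$ nonzero weights. In particular, $K_2(N,M)=(1-o(1))\binom{M-1}N$ when $M-N=o(N^{2/3})$.

*Proof*: By Lemma 1, there is a pair $(\Phi,t)$ with $M-1$ columns, $K(N,M-1)$ stable bases and no degenerate BFS. Append the column $x=\phi_1+\varepsilon t$, so that $t=(x-\phi_1)/\varepsilon$. Since $[\Phi,t]$ has the URP, so does $[\Phi,x]$ for small $\varepsilon>0$.

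A stable basis not containing $\phi_1$ remains stable by continuity. Suppose a stable basis $B$ contains $\phi_1$, and let $B'$ replace $\phi_1$ with $x$. By continuity, both pass the tests against the old columns outside $B$. The two remaining tests use

$$u(B,x)=e_1/w_1+\varepsilon\mathbf 1,\qquad u(B',\phi_1)=e_1/w_1'-\varepsilon\mathbf 1,$$

where $w_1'=w_1+O(\varepsilon)$. The corresponding values of $Q$ are $\pm2\varepsilon(N-1)/w_1+O(\varepsilon^2)$. Exactly one of $B,B'$ is therefore stable, which proves the lower bound.

For the upper bound, let $w_0$ be supported on $\{1,2\}$. Every other BFS comes from a basis that does not contain both indices. There are $\binom{M-2}N$ bases containing neither. The rest form $\binom{M-2}{N-1}$ pairs $R\cup\{1\}$, $R\cup\{2\}$.

Apply Section 4.1 to $S=R\cup\{1,2\}$, with $p_i=0$ on $R$ and $p_1,p_2\ne0$. If $p_1=p_2$, the two bases give the same BFS. Otherwise both are non-degenerate and at least one of $p_1,p_2$ is outermost, so at most one is stable. Each pair thus contributes at most one minimum, and $\binom{M-2}N+\binom{M-2}{N-1}=\binom{M-1}N$. The last assertion follows from Theorem 3. ∎

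## 5 Comparisons

Table 1 collects the results. In every row, the corresponding worst-case number of local minima of (1) is $\binom MN$.

| Dictionary size | Worst-case number of SBL local minima |
|---|---|
| $M=N+1$ | exactly $N-1$ |
| $M-N=o(N^{2/3})$ | $(1-o(1))\binom MN$ |
| all $M>N$ | between $\frac{N}{M(M-N+1)}\binom MN$ and $\frac{N-1}{N+1}\binom MN$ |
| $N=2$ | exactly $1$ |
| $N=3$ | $\Theta(M^2)$ |
| fixed $N=5$ or $N\ge8$ | $\Theta(M^N)$ |
| $N=4,6,7$ | $\Omega(M^{N-1})$ and $O(M^N)$ |

Table 1: Values of and bounds on $K(N,M)$.

By Lemma 1, every lower bound is realized by strict local minima on an open set of pairs $(\Phi,t)$. Near each of these minima, the cost with noise variance $\sigma^2$ converges uniformly to (2) as $\sigma^2\to0$. Each example therefore retains at least as many local minima for all sufficiently small $\sigma^2>0$.

## 6 Discussion

The condition of Wipf and Rao removes a definite fraction of the candidates for every dictionary and signal, and Theorem 2 gives the best such fraction in terms of $N$. For $N\le3$ it also lowers the order of growth in $M$. Theorems 3–5 show that any general explanation of the much larger reductions observed in [3] needs more than the URP and the existence of a sparse solution. It must use properties of the dictionary, the weight magnitudes or the algorithm. Our counts do not measure how often a given algorithm reaches a suboptimal minimum.

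Two gaps remain in our results. When $M/N$ is a constant greater than one, the bounds on $K(N,M)$ differ by a factor of order $N$. For $N=4,6,7$, they differ by a factor of order $M$.
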